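# The Small Mass Expansion of Replica Partition Functions and the Level Spacing Distribution for Arbitrary β

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the complete small mass expansion of the microscopic replica partition function for every Dyson index β > 0. The replica number $n$ and the hard edge exponent $a$ may be complex, provided that $a$, $n$ and $a+n$ have real parts larger than $-1$. The result is a sum of non-integer powers of the mass times explicit Nekrasov series, which are the residues of the de Wit–'t Hooft poles. Under a Diophantine condition on $a+n$ it converges for all masses. At the remaining real values the poles cancel, logarithms can appear, and the series converges once nearly equal powers are grouped. The same calculation gives exact series for the distribution of the smallest eigenvalue at the hard edge and for the bulk gap probabilities of the circular β-ensemble. These functions are analytic in β for Re β > 0. The bulk series needs no grouping unless β is a Liouville number, but without grouping it diverges on a dense set of β.

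## 1. Introduction

The replica trick computes a quenched average from the partition function with $n$ flavors in the limit $n\to0$. In the microscopic domain of QCD, and for integer $n$, this partition function is the unitary matrix integral
$$Z^{(n)}_\nu(x)=\int_{U(n)}dU\,{\det}^\nu U\,e^{\frac x2{\rm Tr}(U+U^{-1})}.\tag{1}$$
Whether such integrals can give nonperturbative information at $n=0$ has long been disputed [2, 3].

Dalmazi and Verbaarschot [1] studied the expansions of (1) for large and for small $x$. The first is in general only asymptotic. The second, they observed, could give the exact answer if it were known completely. However, its coefficients develop de Wit–'t Hooft poles [4, 5]. For $\nu=0$ they recovered the first logarithm from a power of $x$ that depends on $n$. The higher terms and the case $\nu\ne0$ were left open.

For β = 2 the replica limit was later obtained from Painlevé and Toda equations [6], and an integrable approach to β = 1 was given in [7]. The Painlevé functions have complete small argument expansions, found by Gamayun, Iorgov and Lisovyy [8]. These include an exact series for the GUE gap probability.

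Much less is explicit away from β = 1, 2, 4. The limiting spectra are described by stochastic operators [9, 10], and the bulk two-point function has been written as an average over a diffusion [11]. Explicit formulas are known for correlation functions at even β and for the hard edge gap at integer $a$ [12], and for the bulk two-point function at rational β [13]. We know of none for the level spacing distribution at general β.

In this article we carry out the program of [1] for all β > 0, using the Jacobi ensemble for the hard edge and the circular ensemble for the bulk. Assuming that $a$, $n$ and $a+n$ have real parts larger than $-1$, we obtain three results.

i) The microscopic partition functions are given by explicit series that converge for all values of the mass or of the interval length. If $a+n$ violates a Diophantine condition, terms with equal or nearly equal exponents have to be combined first.

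ii) Special cases are the quenched condensate with all its logarithms, the hard edge density, the law of the smallest eigenvalue, and the bulk gap probabilities. This extends the corresponding expansions of [8] from β = 2 to all β.

iii) These functions are analytic in β for Re β > 0, although the convergence of the ungrouped series depends on the arithmetic of β.

At finite matrix size the main ingredients are known. The contour relations are due to Dotsenko and Fateev [14], and the differential equation and its connection problem were studied in [15]. That such integrals give Nekrasov series [16] is a form of the AGT correspondence [17]. We give a short direct derivation, in the spirit of Zamolodchikov's residue formula [18]. Convergence of Nekrasov series in other ranges of the parameters was proved in [19]. What is new here is the microscopic limit for general β, the control of its small denominators and resonances, and the consequences ii) and iii).

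The main theorem is stated in section 2. It is proved in section 3, which deals with finite matrices, and in section 4, where the limit is taken. The replica limit is the subject of section 5 and the spacing distribution that of section 6. The estimate behind all convergence statements is derived in the Appendix.

## 2. Microscopic Partition Functions

### 2.1 Definitions

We put $\theta=\beta/2$ and $u=a+n$. The parameters $(\theta,a,n,z)$ range over
$$\Omega:\qquad {\rm Re}\,\theta>0,\qquad {\rm Re}\,a,\ {\rm Re}\,n,\ {\rm Re}\,u>-1,\qquad z\in\mathbb C .$$
For the chiral ensembles at topological charge $\nu$ one has $a=\theta(\nu+1)-1$. At the hard edge we consider
$$I_N=\frac1{N!}\int_{[0,1]^N}z^{p}\prod_j x_j^a|x_j-t|^n\prod_{j<l}|x_j-x_l|^{2\theta}\,dx,\tag{2}$$
where $p$ is the number of $x_j$ below $t$. For $t<0$ (case M) this is the partition function with $n$ massive flavors. For $t>0$ (case H) the point $t$ lies in the spectrum. In the bulk (case B) we consider
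$$I_N=\frac1{N!}\int_{[0,2\pi]^N}z^{p}\prod_j|1-e^{i\phi_j}|^a|e^{i\tau}-e^{i\phi_j}|^n\prod_{j<l}|e^{i\phi_j}-e^{i\phi_l}|^{2\theta}\,d\phi,\tag{3}$$
where $p$ is the number of $\phi_j$ below $\tau$.

At $t=0$ and $\tau=0$ these are the Selberg and Morris integrals [20],
$$V_N(u)=\prod_{j=0}^{N-1}\frac{\Gamma(u+1+j\theta)\Gamma(\theta+j\theta)}{\Gamma(\theta)}\times\begin{cases}\Gamma(1+j\theta)/\Gamma(u+2+(N+j-1)\theta)&\text{(M, H)},\\ 2\pi/\Gamma(1+u/2+j\theta)^2&\text{(B)},\end{cases}\tag{4}$$
with the last factor inside the product. We study $Z_N(s)=I_N/V_N(u)$ for $s>0$, with the scaling in the following table. The other columns define notation used below.

| Case | Scaling | $\zeta$ | $\omega$ | $\chi$ | $\mathcal F$ |
|---|---|---|---|---|---|
| M | $t=-s/N^2$ | $\theta^2s$ | $1$ | $1$ | $(\theta-1-u,\,-n)$ |
| H | $t=s/N^2$ | $\theta^2s$ | $-1$ | $1$ | $(\theta-1-u,\,-n)$ |
| B | $\tau=2\pi s/N$ | $2\pi\theta s$ | $-i$ | $e^{-i\pi ns}$ | $(\theta-1-u,\,-n,\,-u/2)$ |

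Powers of $\zeta$ are principal values. In case M with β = 2, the variable of (1) is given by $s=x^2/4$.

### 2.2 The Series

Boxes of a partition $\lambda$ are labeled by row and column $(r,c)$. We write $\lambda'$ for the transpose and $\ell(\lambda)$ for the number of rows. Define
$$[x]_\lambda=\prod_{(r,c)\in\lambda}\big(x+c-1-\theta(r-1)\big),\qquad h_{\lambda\mu}(r,c)=\lambda_r-c+\theta(\mu'_c-r),$$
$$H_\lambda=\prod_{\lambda}(h_{\lambda\lambda}+1)(h_{\lambda\lambda}+\theta),\qquad K_{\lambda\mu}(x)=\prod_{\lambda}(x+h_{\lambda\mu})\prod_{\mu}(x-1-\theta-h_{\mu\lambda}),$$
where the products run over boxes. For $k\ge0$ let
$$d_k=u+1+\theta(k-1),\qquad \Delta_k=kd_k,\qquad \sigma_k=d_k+k\theta .$$
The Nekrasov series belonging to a list of numbers $\mathcal F$ is
$$B_k(\mathcal F;\xi)=\sum_{\ell(\lambda)\le k}\ \sum_\mu\ \xi^{|\lambda|+|\mu|}\,\frac{\prod_{f\in\mathcal F}[f+d_k]_\lambda\,[f-k\theta]_\mu}{H_\lambda H_\mu\,K_{\lambda\mu}(\sigma_k+1)\,K_{\lambda\mu}(\sigma_k+\theta)} .\tag{5}$$

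Its coefficient in the expansion has three factors. Two are products of Gamma functions,
$$S_k=\prod_{j=0}^{k-1}\frac{\Gamma(a+1+j\theta)\Gamma(n+1+j\theta)\Gamma(\theta+j\theta)}{\Gamma(u+2+(k+j-1)\theta)\,\Gamma(\theta)},$$
$$A_k=\frac{\Gamma(\theta)^k}{\prod_{j=0}^{2k-1}\Gamma(u+1+j\theta)}\times\begin{cases}1&\text{(M, H)},\\ (2\pi)^{-k}\prod_{j=0}^{k-1}\Gamma(1+u/2+j\theta)^2&\text{(B)}.\end{cases}$$
The third is trigonometric. Let $\{j\}=\sin(\pi j\theta)/\sin\pi\theta$ and $\{j\}!=\{1\}\cdots\{j\}$. For $p_-+p_0+p_+=k$ put
$$g(p_-,p_0,p_+)=\frac{(-1)^{p_-+p_+}\{k\}!}{\{p_-\}!\{p_0\}!\{p_+\}!}\;\frac{\prod_{j=1}^{p_+}\sin\pi(a+(k-j)\theta)\prod_{j=1}^{p_-}\sin\pi(n+(k-j)\theta)}{\prod_{j=1}^{p_-+p_+}\sin\pi(u+(2k-1-j)\theta)} .\tag{6}$$
The ratio of factorials is a Laurent polynomial in $e^{i\pi\theta}$, so it is defined for all θ. We set
$$G_k=g(k,0,0)\ \text{(M)},\qquad G_k=\sum_{p=0}^kz^pg(0,p,k-p)\ \text{(H)},\qquad G_k=\sum_{p_-+p_0+p_+=k}z^{p_0}g(p_-,p_0,p_+)\ \text{(B)}.$$

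We call $u$ *nonresonant* if, for some $A>0$,
$${\rm dist}(u+l\theta,\mathbb Z)\ge e^{-A\sqrt{l+2}}\qquad\text{for all integers }l\ge-1 .\tag{7}$$
For real θ this holds for all non-real $u$ and for almost all real $u$.

**Theorem 1.** *The following statements hold in each of the cases M, H and B.*

*(a) The limit $Z=\lim_{N\to\infty}Z_N$ exists, locally uniformly on $\Omega\times\{s>0\}$. In particular, $Z$ is holomorphic on $\Omega$.*

*(b) If $u$ is nonresonant, then for all $s>0$*
$$Z=\chi\sum_{k=0}^\infty G_kS_kA_k\;\zeta^{\Delta_k}\,B_k(\mathcal F;\omega\zeta),\tag{8}$$
*and the sum over $(k,\lambda,\mu)$ converges absolutely.*

*(c) Let θ and $u=u_0$ be real, with no further condition. For each value $\alpha$ of $\Delta_k(u_0)+|\lambda|+|\mu|$, add the corresponding terms of the sum in (8), as functions of $u$ at fixed $n$. The result has a finite limit $Z_\alpha$ as $u\to u_0$, equal to $\zeta^\alpha$ times a polynomial in $\log\zeta$. Put neighboring values $\alpha<\alpha'$ in the same group if $\alpha'-\alpha<e^{-\sqrt\alpha}$. The groups are finite, and for all $s>0$*
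$$Z=\chi\sum_{\rm groups}\Big(\sum_{\alpha\in{\rm group}}Z_\alpha\Big),\tag{9}$$
*where the outer sum converges absolutely.*

*In (b) and (c) the convergence is locally uniform in $(n,z,s)$ at fixed $u$ and θ.*

Suppose that $u_0\in\mathbb Z+\theta\mathbb Z$ and that θ is not a Liouville number (rational θ is allowed). Then neighboring exponents differ by at least a fixed negative power of $\alpha$ when $\alpha$ is large. All but finitely many groups have one element, and $\sum_\alpha Z_\alpha$ itself converges absolutely.

## 3. Small Mass Expansion at Finite N

On each region where the integration variables and the marked points have a fixed order, the integrand of $I_N/\chi$ is a constant multiple of
$$\Phi=\prod_jx_j^a(x_j-t)^n(1-x_j)^b\prod_{j<l}(x_j-x_l)^{2\theta}.$$
In cases M and H we have $b=0$, and we put $\hat t=|t|$. In case B we substitute $x_j=1-e^{i\phi_j}$ and $t=1-e^{i\tau}$, and use
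$$|e^{i\phi}-e^{i\phi'}|=\pm ie^{-i(\phi+\phi')/2}(e^{i\phi}-e^{i\phi'}).$$
This gives $b=-1-u/2-\theta(N-1)$. We then put $\hat t=it=\tau+O(\tau^2)$ and take $\tau<\pi/3$.

We call the parameters *generic* if $\Delta_k-\Delta_l\notin\mathbb Z$ for $0\le l<k\le N$, and $n+q\theta\neq0$ for $0\le q<N$. This removes a locally finite set of hyperplanes.

**Proposition.** *For generic parameters in $\Omega$ and $0<|t|<1$,*
$$I_N=\chi\sum_{k=0}^NG_kS_k\,V_{N-k}(u+2k\theta)\,\hat t^{\,\Delta_k}B_k(\mathcal F_N;t),\tag{10}$$
*where $\mathcal F_N=(\theta-1-u,\ -n,\ \theta N,\ -u-b-1-\theta(N-1))$. The Taylor coefficients of $B_k$ are read as rational functions of the parameters.*

The entry $\theta N$ restricts the sum (5) to $\ell(\mu)\le N-k$. The proof occupies the next three subsections.

### 3.1 The Differential Equation

Take ${\rm Re}\,a,{\rm Re}\,n>2$ for the moment. Let $y_j=t/(x_j-t)$, let $e_q$ be the elementary symmetric polynomials in the $y_j$, and let $e_q^{(j)}$ be the same with $y_j$ omitted. Denote by $J_q$ and $Q$ the integral $I_N/\chi$ with $e_q$ and with $\sum_jy_j^2e^{(j)}_{q-1}$ inserted. Differentiation gives
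$$tJ_q'=qJ_q+(1-n)Q-n(q+1)J_{q+1}.$$

To eliminate $Q$, put $v_j=x_j(1-x_j)y_j$ and use $\sum_j\int\partial_{x_j}(v_je^{(j)}_{q-1}\Phi)=0$. There are no boundary terms. The identities needed are
$$v'+v\Big(\frac ax+\frac n{x-t}-\frac b{1-x}\Big)=(n-1)(1-t)y^2+[u-t(u+n+b)]y-t(u+b+1),$$
$$\frac{v_j-v_l}{x_j-x_l}=-(1-t)y_jy_l-t,\qquad \frac{v_jy_l-v_ly_j}{x_j-x_l}=(1-2t)y_jy_l-t(y_j+y_l).$$
With $J_{-1}=J_{N+1}=0$ we arrive at a form of the system of [15],
$$\begin{aligned}t(1-t)J_q'={}&\big[\Delta_q-tq\big(u+n+b+1+2\theta(q-1)\big)\big]J_q-(1-t)(q+1)(n+q\theta)J_{q+1}\\&-t(N-q+1)\big(u+b+1+\theta(N+q-2)\big)J_{q-1}.\end{aligned}\tag{11}$$

The point $t=0$ is a regular singular point. The residue matrix is upper bidiagonal with eigenvalues $\Delta_0,\dots,\Delta_N$. For generic parameters its eigenvectors have a nonzero component $q=0$, which we normalize to one. Hence (11) has a basis of solutions $\hat t^{\Delta_k}\mathbf b_k(t)$, with $\mathbf b_k$ holomorphic in $|t|<1$ and in the generic parameters. The Taylor coefficients of $\mathbf b_k$ are rational in $(\theta,u,n,b)$. If $\tilde B_k$ is the component $q=0$ of $\mathbf b_k$, then $\tilde B_k(0)=1$ and
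$$I_N=\chi\sum_{k=0}^NW_k\,\hat t^{\,\Delta_k}\tilde B_k(t)\tag{12}$$
with coefficients $W_k$ independent of $t$.

The integral $I_N$ is holomorphic on the larger domain $\Omega'$ obtained by dropping the condition on ${\rm Re}\,u$. The generic points of $\Omega'$ form a connected set, on which the functions $\hat t^{\Delta_k}\tilde B_k$ are linearly independent. That $I_N/\chi$ lies in their span is expressed by the vanishing of the determinants of values at any $N+2$ points $t$. Therefore (12) holds at all generic points of $\Omega'$, and by Cramer's rule the $W_k$ are holomorphic there.

### 3.2 The de Wit–'t Hooft Poles

We now show that $\tilde B_k=B_k(\mathcal F_N;\cdot)$, treating $b$ as a free parameter. We use three standard formulas for the monic Jack polynomials $P_\lambda$ in $N$ variables [12, 20]:
$$\prod_j(1-x_j)^n=\sum_\lambda\frac{[-n]_\lambda P_\lambda(x)}{\prod_\lambda(h_{\lambda\lambda}+1)},\qquad P_\lambda(1^N)=\frac{[\theta N]_\lambda}{\prod_\lambda(h_{\lambda\lambda}+\theta)},$$
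$$\langle P_\lambda\rangle=P_\lambda(1^N)\prod_{r=1}^N\frac{(u+1+\theta(N-r))_{\lambda_r}}{(u+b+2+\theta(2N-r-1))_{\lambda_r}} .$$
The last one is Kadell's integral, for the weight $\prod x_j^u(1-x_j)^b\prod|x_j-x_l|^{2\theta}$ on $[0,1]^N$. For large $u$ it also holds for negative parts, because a shift of all parts is a shift of $u$. It therefore applies to $P_\lambda(1/x)=P_{(-\lambda_N,\dots,-\lambda_1)}(x)$, with $(x)_{-m}=(-1)^m/(1-x)_m$.

Let $n\ge3$ be an integer, let θ and $b$ be positive, and let $a$ be large and generic. For $t<0$ the integrals $J_q$ over $[0,1]^N$ are polynomials in $t$ that solve (11). They are thus a multiple of $\mathbf b_0$, so that $\tilde B_0=\langle\prod_j(1-t/x_j)^n\rangle$. The three formulas give
$$\tilde B_0(t)=\sum_\Lambda\frac{[-n]_\Lambda[\theta N]_\Lambda[-u-b-1-\theta(N-1)]_\Lambda}{[-u]_\Lambda\,H_\Lambda}\,t^{|\Lambda|}.\tag{13}$$
By rationality this holds identically in the parameters. It agrees with (5) for $k=0$, since $K_{\emptyset\mu}(x)=(-1)^{|\mu|}[1-x]_\mu$.

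The zeros of $[-u]_\Lambda$ are the de Wit–'t Hooft poles. Their residues determine all the other $\tilde B_k$. Fix an irrational $\theta>0$, general values of $n$ and $b$, and integers $1\le k\le N$ and $d\geq1$. Put
$$u_*=d-1-\theta(k-1),$$
so that $d_k=d$ at $u=u_*$. At this point $\Delta_l=l(d+\theta(l-k))$ is an integer only for $l=0$ and $l=k$.

The recursion for the coefficients of $\mathbf b_k$ is therefore regular at $u_*$. The recursion for $\mathbf b_0$ is singular only at order $kd$, where its determinant has a simple zero in $u$. The residues of the coefficients of $\mathbf b_0$ thus form a formal solution of (11) that is $O(t^{kd})$. Such a solution is a multiple of $t^{kd}\mathbf b_k$, and hence
$$\mathop{\rm Res}_{u=u_*}\tilde B_0={\rm const}\cdot t^{kd}\,\tilde B_k .\tag{14}$$

The partitions that contribute to the residue of (13) are those containing the box $(k,d)$. The smallest is the $k\times d$ rectangle, whose contribution is nonzero. Those of size $kd+m$ with $m<d$ are
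$$\Lambda=(d+\lambda_1,\dots,d+\lambda_k,\mu_1,\mu_2,\dots),\qquad \ell(\lambda)\le k,\quad|\lambda|+|\mu|=m .$$
We divide the contribution of $\Lambda$ by that of the rectangle. Each $[f]_\Lambda$ leaves $[f+d]_\lambda[f-k\theta]_\mu$, and the hooks outside the rectangle give $H_\lambda H_\mu$. For the hooks inside the rectangle we claim that, with $x=d+k\theta+\epsilon$ and $\epsilon=1$ or $\theta$,
$$\prod_{r\le k,\ c\le d}\frac{x+h_{\lambda\mu}(r,c)}{x+h_{\emptyset\emptyset}(r,c)}=\frac{(-1)^{|\mu|}K_{\lambda\mu}(x)}{[\epsilon+\theta(k-1)]_\lambda\,[1-d-\epsilon]_\mu}.\tag{15}$$

To see this, let $L=\sum_\lambda X^{c-1}Y^{1-r}$ and $M=\sum_\mu X^{1-c}Y^{r-1}$, with sums over boxes. Summing geometric series gives
$$\sum_{r\le k,\ c\le d}\big(X^{\lambda_r-c}Y^{\mu'_c-r}-X^{-c}Y^{-r}\big)=\Xi-X^{-d}Y^{-1}L-X^{-1}Y^{-k}M,$$
where $\Xi=Y^{-1}L+X^{-1}M+(1-X^{-1})(1-Y^{-1})LM$. The hook form of the instanton character ([21], Theorem 2.11 and its proof) states that
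$$\Xi=\sum_{\lambda}X^{\lambda_r-c}Y^{\mu'_c-r}+\sum_\mu X^{c-\mu_r-1}Y^{r-\lambda'_c-1}.$$
Replacing each monomial $X^jY^l$ by the factor $x+j+l\theta$ proves (15).

The denominator $[-u]_\Lambda$ of (13) leaves $[1+\theta(k-1)]_\lambda[1-d-\theta]_\mu$. This cancels two of the four brackets produced by (15). The other two, $[k\theta]_\lambda[-d]_\mu$, are the factor with $f=\theta-1-u$ in (5).

Thus the coefficients of $t^m$ in $\tilde B_k$ and in $B_k(\mathcal F_N;t)$ agree at $u=u_*$ for every $d>m$. These parameter values are Zariski dense and both coefficients are rational functions. They therefore agree identically.

### 3.3 Connection Coefficients

It remains to find $W_k$. By analyticity it is enough to do so for real $0<\theta<1/(2N)$ and generic parameters with
$${\rm Re}\,a,\ {\rm Re}\,n>-1,\qquad -2k\theta<{\rm Re}\,u+1<-2(k-1)\theta .\tag{16}$$
This region is not empty because θ is small. Since $\Delta_{l+1}-\Delta_l=u+1+2l\theta$, the exponent $\Delta_k$ has the strictly smallest real part there. Hence $W_k=\lim_{t\to0}\hat t^{-\Delta_k}I_N$.

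Order the variables by their absolute values. In case B, use the angles in $(-\pi,\pi)$, with $\tau$ in the role of $t$. The integrand is bounded by a constant times
$$\prod_j|x_j|^{{\rm Re}\,a+2\theta(j-1)}|x_j-t|^{{\rm Re}\,n}.$$
For $j\le k$ substitute $x_j=ty_j$. By (16), the first $k$ factors become integrable functions of $y_j$ on the whole line, and the others converge in $L^1$ as $t\to0$. The generalized dominated convergence theorem gives
$$W_k=V_{N-k}(u+2k\theta)\sum z^{p_0}D(p_-,p_0,p_+).$$
Here $D$ is the integral of $\prod|y_j|^a|y_j-1|^n\prod|y_j-y_l|^{2\theta}$ over $y_1<\dots<y_k$, with $p_-$, $p_0$ and $p_+$ variables in $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. The sum runs over the triples that occur in $G_k$. Selberg's formula gives $D(0,k,0)=S_k$.

The other values follow from the contour argument of [14]. Fix $k-1$ points $y_j$ with occupation numbers $(p_-,p_0,p_+)$. By (16), the integrals of $y^a(y-1)^n\prod_j(y-y_j)^{2\theta}$ along $\mathbb R\pm i0$ vanish. Integrating over the $y_j$ and adding the phases within each interval, we get
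$$e^{\mp i\pi n'}X_++X_0+e^{\pm i\pi a'}X_-=0,$$
where $a'=a+(k-1-p_+)\theta$ and $n'=n+(k-1-p_-)\theta$. Here $X_+=\{p_++1\}D(p_-,p_0,p_++1)$, and $X_0$, $X_-$ are defined in the same way. The solution is
$$X_+=-\frac{\sin\pi a'}{\sin\pi(a'+n')}X_0,\qquad X_-=-\frac{\sin\pi n'}{\sin\pi(a'+n')}X_0 .$$
Iteration gives $D=g\,S_k$ with $g$ as in (6). This proves the Proposition.

## 4. The Microscopic Limit

### 4.1 Convergence

From (4) we find
$$\frac{V_{N-k}(u+2k\theta)}{V_N(u)}=A_k\prod_{j=0}^{k-1}\prod_x\frac{\Gamma(x+u+1+2j\theta)}{\Gamma(x)} .\tag{17}$$
In case B, $x$ takes the single value $(N-j)\theta$. In cases M and H it also takes the value $1+(N-1-j)\theta$. Let $\kappa$ be the number of these values. For fixed $k$, (17) is asymptotic to $A_k(\theta N)^{\kappa\Delta_k}$.

With $\zeta_N=(\theta N)^\kappa\hat t$, the Proposition reads
$$Z_N=\chi\sum_{k,\lambda,\mu}T^N_{k\lambda\mu}\,\zeta_N^{\Delta_k+|\lambda|+|\mu|},\tag{18}$$
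where $T^N_{k\lambda\mu}$ is independent of $s$ and vanishes unless $k+\ell(\mu)\le N$. We have $\zeta_N\to\zeta$. Exactly $\kappa$ entries of $\mathcal F_N$ grow with $N$, and their product times $t$ tends to $\omega\zeta$. The remaining entries form $\mathcal F$. Each term of (18) therefore tends to the corresponding term of (8), locally uniformly away from its poles.

Since $\ell(\lambda)\le k$, the small denominators in (5) and (6) involve only $u+l\theta$ with
$$k-1\le l\le2k-1+\ell(\mu).\tag{19}$$
Let $\delta$ be the minimum of $1$ and of the distances of these numbers from $\mathbb Z$. Put $R=1+k^2+|\lambda|+|\mu|$, and note that $l\le R$ in (19). The following estimate is proved in the Appendix.

**Lemma.** *Fix a compact subset of $\Omega$. For every $\varepsilon>0$ there are $C_\varepsilon$ and $N_\varepsilon$ such that on this set*
$$|T^N_{k\lambda\mu}|\le C_\varepsilon\,\varepsilon^R\,\delta^{-17\sqrt R}\qquad\text{for }N\ge N_\varepsilon .\tag{20}$$

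There are at most $C^R$ terms with a given $R$, and for bounded $s$ the powers of $\zeta_N$ are at most $C^R$. For fixed $N$ only $l\le2N$ occurs. Thus, for large $N$, the series (18) converges locally uniformly wherever $u+l\theta\notin\mathbb Z$ for $-1\le l\le2N$. By continuity (18) holds at all such points, generic or not.

Under (7) we have $\delta^{-17\sqrt R}\le C^R$. Choosing $\varepsilon$ small, we obtain Theorem 1(b) by dominated convergence. The convergence of $Z_N$ is uniform on the part of a compact set where (7) holds with a fixed $A$.

To reach the other points we use circles in the $u$-plane, at fixed θ, $n$ and $z$. Given any center $u_0$ and any $0<\eta<1/4$, there is a circle around $u_0$, with radius in $[\eta/2,\eta]$, on which
$${\rm dist}(u+l\theta,\mathbb Z)\ge\frac{\eta}{10(l+2)^2}\qquad\text{for all }l\ge-1 .\tag{21}$$
Indeed, for each $l$ at most one point of $\mathbb Z-l\theta$ is closer than $1/2$ to $u_0$. The radii excluded by these points have total length less than $2\eta/5$.

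For centers in a compact subset of $\Omega$ we can use one small $\eta$. Then (7) holds on all these circles with a common $A$, so $Z_N$ is uniformly Cauchy on them. By the maximum principle it is uniformly Cauchy at the centers. This proves Theorem 1(a).

### 4.2 Logarithmic Terms

Let θ be real, so that all poles in $u$ are real. We first fix a large $N$, for which the poles form a locally finite set, and show that they cancel among terms with equal exponents.

Integrate $(u-u_1)^j$ times (18), with $j\ge0$, over a circle of radius less than $1/N$ around a pole $u_1$. Choose the circle so small that it encloses no other pole. The left side gives zero, because $Z_N$ is holomorphic. The terms whose exponent at $u_1$ equals $\alpha$ give $\zeta_N^\alpha P_\alpha(\log\zeta_N)$, with $P_\alpha$ a polynomial.

For any $E$, the terms with $\alpha>E$ add up to $O(|\zeta_N|^{E-1})$ as $s\to0$. Hence $P_\alpha=0$ for $\alpha<E-1$, and so for all $\alpha$. Since $j$ was arbitrary, the sum of the terms with a given exponent at $u_1$ is regular at $u_1$.

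Take $u_1=u_0$. These finite sums converge as $N\to\infty$ on a small circle around $u_0$, and therefore inside it. This shows that $Z_\alpha$ exists, and the Laurent expansion in $u$ shows that it has the stated form. The mean value formula applied to (18) gives (9) at finite $N$. It remains to bound the groups uniformly in $N$.

Because $\Delta_k(u_0)\ge\min(u_0+1,\theta)k^2$, a unit interval near $\alpha$ contains $O(\sqrt\alpha)$ exponents. The groups are thus finite. A group whose least element $\alpha$ is large has diameter less than one, and its distance from all other exponents is at least $e^{-\sqrt{\alpha+1}}$. Its terms have $R$ comparable to $\alpha$.

Put $\eta=e^{-2\sqrt\alpha}$ and let $|u-u_0|\le\eta$. Exponents with $k\le C\sqrt\alpha$ move by at most $C\sqrt\alpha\,\eta$. Those with larger $k$ have real part above $\alpha+2$, if $C$ is large enough. So no exponent of the group meets one outside it. By the cancellation just proved, the sum over the group is holomorphic in this disc.

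On the circle (21) we have $\delta^{-17\sqrt R}\le C^R$. By (20) with small $\varepsilon$ and the maximum principle, the sum over the group at $u_0$ is $O(e^{-\alpha})$, uniformly for large $N$. Dominated convergence gives Theorem 1(c). All the bounds are locally uniform in $(n,z,s)$, which completes the proof.

## 5. The Replica Limit

In case M,
$$G_k=(-1)^k\prod_{j=0}^{k-1}\frac{\sin\pi(n+j\theta)}{\sin\pi(u+(k-1+j)\theta)},\qquad B_0=\sum_\mu\frac{[-n]_\mu\,\zeta^{|\mu|}}{[-u]_\mu H_\mu}.$$
For positive integer $n$ and nonresonant $u$, only $k=0$ survives. For β = 2 this term is the character expansion of $x^{-n\nu}Z_\nu^{(n)}(x)$, normalized to one at $x=0$. The terms with $k\ge1$ are the contributions proportional to $\sin\pi n$ that a termwise continuation from the integers misses.

The quenched free energy is
$$f(s)=\lim_{N\to\infty}\Big\langle\sum_j\log\Big(1+\frac{s}{N^2x_j}\Big)\Big\rangle ,$$
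where the average has the weight of (2) with $n=0$, $z=1$, and real $\theta>0$, $a>-1$. It equals $\partial_nZ$ at $n=0$, taken at fixed $u=a$. By Theorem 1 we may differentiate term by term. For nonresonant $a$ we obtain
$$f=-\sum_{\mu\ne\emptyset}\frac{[0]'_\mu\,\zeta^{|\mu|}}{[-a]_\mu H_\mu}+\pi\sum_{k\ge1}(-1)^k\frac{\prod_{j=1}^{k-1}\sin\pi j\theta}{\prod_{j=k-1}^{2k-2}\sin\pi(a+j\theta)}\,S_kA_k\,\zeta^{\Delta_k}B_k(\mathcal F;\zeta)\Big|_{n=0},\tag{22}$$
where the prime omits the box $(1,1)$. For the other values of $a$, which include integer topological charge, the terms are combined as in (9). This produces all the logarithms. If θ is rational with denominator $q$, the sum over $k$ ends at $k=q$.

For β = 2 the first terms of the two series are
$$\frac s\nu-\frac{\pi}{\sin\pi\nu}\frac{s^{\nu+1}}{\Gamma(\nu+2)^2}.$$
As $\nu\to0$ they give the condensate $\partial_xf=-x\big(\log\frac x2+\gamma_E-\frac12\big)+\cdots$. This contains the logarithm found in [1] and agrees with the exact result $x(I_0K_0+I_1K_1)$.

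Case H describes the spectrum itself, in the variable $s=N^2x$. The probability that the smallest eigenvalue exceeds $s$ is $Z$ at $n=0$, $z=0$. Fixing one of $N+1$ eigenvalues at $t$ and using (17) with $k=1$, we find the microscopic density
$$\rho(s)=\frac{\theta^2\,\Gamma(\theta)\,\zeta^a}{\Gamma(a+1)\Gamma(a+1+\theta)}\;Z\big|_{n=\beta,\ z=1}.$$
Theorem 1 evaluates both quantities for all β > 0 and $a>-1$.

## 6. The Level Spacing Distribution

In case B with $a=n=0$ we have $Z=\sum_pz^pE_\beta(p;s)$. Here $E_\beta(p;s)$ is the probability that an interval of $s$ mean spacings contains $p$ points of the ${\rm Sine}_\beta$ process [10]. The second derivative of $E_\beta(0;s)$ is the spacing distribution. We write $\binom kp_\theta=\{k\}!/(\{p\}!\{k-p\}!)$.

**Theorem 2.** *For every $p\geq0$ and $s>0$, $E_\beta(p;s)$ extends to a holomorphic function on ${\rm Re}\,\beta>0$. For every β > 0 it is the coefficient of $z^p$ in (9). If β is irrational and not a Liouville number, then for all $s>0$*
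$$E_\beta(0;s)=1-s+\sum_{k\ge2}G_kS_kA_k\,(\pi\beta s)^{k+\beta k(k-1)/2}\,B_k\big((\theta-1,0,0);-i\pi\beta s\big),\tag{23}$$
*where all factors are taken at $a=n=0$, and*
$$G_k=(-1)^k\binom{2k-2}{k}_\theta^{-1}\ \sum_{j=1}^{k-1}\binom{k-1}{j}_\theta\binom{k-1}{j-1}_\theta .\tag{24}$$
*On the other hand, there is a dense $G_\delta$ set of irrational β > 0 for which (23), as a series in powers of $s$, diverges for every $s>0$.*

*Proof.* The first two statements are parts (a) and (c) of Theorem 1.

Let θ be irrational and $n=0$. By (19), the terms with $k\ge2$ are regular at $u=0$. Their exponents are irrational, and exponents with different $k$ do not coincide. Setting $a=n=z=0$ in the definition of $G_k$ gives (24).

Furthermore $B_0=1$ and $G_1=z-1$. The integer powers thus add up to $1+(z-1)\varphi(s)$, with $\varphi$ a power series. The mean number of points is $\partial_zZ|_{z=1}=s$, so uniqueness of the expansion gives $\varphi(s)=s$. Together with the remark after Theorem 1, this proves (23).

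For the last statement take $2k-2=2^m$ with $m\ge2$. The sum in (24) is a Laurent polynomial in $e^{i\pi\theta}$ with integer coefficients, and it is positive at $\theta=2^{-m}$. By Galois conjugation it is nonzero at $\theta=j/2^m$ for every odd $j$. At these points $\binom{2k-2}k_\theta$ vanishes, so $G_k$ has a pole.

Since $S_kA_k>0$, the set of θ for which $|G_kS_kA_k|>k^{\Delta_k}$ for some $k\ge k_0$ (poles included) is open and dense for each $k_0$. By Baire's theorem, the irrational points that lie in all these sets form a dense $G_\delta$. At such a point the terms $G_kS_kA_k\zeta^{\Delta_k}$ are unbounded for every $\zeta>0$. ∎

With $\zeta=\pi\beta s$ and $c_\beta=\Gamma(1+\theta)^3/[\Gamma(1+2\theta)\Gamma(1+3\theta)]$, the first terms of (23) are
$$\begin{aligned}E_\beta(0;s)={}&1-s+\frac{c_\beta\,s^2\zeta^\beta}{(\beta+1)(\beta+2)}\Big[1-\frac{(\beta+1)(\beta+2)\,\zeta^2}{10(2\beta-1)(\beta+3)(\beta+4)}+\cdots\Big]\\&-\frac{S_3A_3}{\cos\pi\beta}\,\zeta^{3\beta+3}\,[1+\cdots]+\cdots .\end{aligned}$$
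At β = 1 they give $1-s+\pi^2s^3/36-\pi^4s^5/1200+\pi^4s^6/8100$. At β = 2 they start with $1-s+\pi^2s^4/36-\pi^4s^6/675$. Both agree with the classical expansions [22].

At β = 1/2 the last two displayed terms have the same exponent, and each has a pole. The residues cancel, because $S_3A_3/A_2=\pi/315$ at that point. The expansion (9) then contains a term $s^{9/2}\log s$.

## 7. Conclusions

We have summed the small mass expansion proposed in [1], for every β > 0 and for $a$, $n$ and $a+n$ with real parts larger than $-1$. The term $k$ describes $k$ eigenvalues that lie on the scale of the mass. Its power series is fixed by the residues of the de Wit–'t Hooft poles of the term $k=0$. The logarithms arise when these poles cancel between different values of $k$.

The same structure holds in the bulk, where it gives the level spacing distribution at general β. This distribution depends analytically on β, although its expansion coefficients have a dense set of poles. For the classical values of β the series converges as it stands, as anticipated in [1]. For general β, Theorem 2 shows that some grouping of terms is necessary.

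Our starting point was the ensemble average at complex $n$, and we have not discussed whether integer $n$ alone determines it. We have also treated only one mass or one interval, and we have not derived the large mass expansion from the series.

## Appendix

We prove the Lemma. Constants $C$ depend only on the compact set. We may assume that $k+\ell(\mu)\le N$, $\varepsilon<1$ and $N\ge1/\varepsilon$.

Cut $\lambda$ into segments. For each diagonal box $(r,r)$ take the boxes $(r,c)$ with $c\ge r$ as one segment, and the boxes below $(r,r)$ as another. There are at most $2\sqrt R$ segments, and $r\le\min(\sqrt R,N)$. Let $F_\lambda$ be the product of the factorials of their lengths. The $j$-th box of a segment contributes to $[x]_\lambda$ a factor of modulus at most $|x|+C(r+j)$.

*Numerators.* The entries of $\mathcal F_N$ that do not grow with $N$ give brackets with $|x|\le C\sqrt R$. For a segment of length $L$ we have $\prod_{j\le L}(\sqrt R+j)\le 2^{\sqrt R+L+1}L!$. Therefore
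$$|[x]_\lambda|\le C^RF_\lambda .$$
The other $\kappa\geq1$ entries give brackets with $|x|\le CN$. For these we use
$$\prod_{j\le L}\Big(1+\frac jN\Big)\le L!\prod_{j\le L}\Big(\frac1j+\varepsilon\Big)\le L!\,(2\varepsilon)^L\varepsilon^{-1/\varepsilon},$$
which gives
$$N^{-|\lambda|}\,|[x]_\lambda|\le(C\varepsilon)^{|\lambda|}\,\varepsilon^{-2\sqrt R/\varepsilon}F_\lambda .$$
The powers of $N$ are supplied by the passage from $t$ to $\zeta_N$.

*Denominators.* The denominator of (5) contains four products over the boxes of $\lambda$. Each has factors of the form $x+h_{\lambda\lambda}$ or $x+h_{\lambda\mu}$, with $x$ fixed. Let $c_0=\min(1,{\rm Re}\,\theta)$. Every factor has modulus at least $c_0\delta$, and its real part decreases by at least $c_0$ with each step to the right or down.

Within a segment, the $j$-th smallest modulus is thus at least $(j-1)c_0/2$. The product over a segment of length $L$ is then at least $\delta\,(c_0/4)^LL!$. Each of the four products has modulus at least
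$$C^{-R}\delta^{2\sqrt R}F_\lambda .$$

The same bounds hold for $\mu$. As there are four numerators and four denominators, the factors $F_\lambda$ and $F_\mu$ cancel. The part of $T^N_{k\lambda\mu}$ that comes from (5) is therefore bounded by
$$C^R\,\varepsilon^{|\lambda|+|\mu|}\,C_\varepsilon^{\sqrt R}\,\delta^{-16\sqrt R}.\tag{25}$$

*Prefactors.* The ratio of factorials in (6) has degree $O(k^2)$ in $e^{\pm i\pi\theta}$, and its coefficients are nonnegative with sum at most $3^k$. Each sine in the numerator is at most $C^k$, while $|\sin\pi x|\ge2\,{\rm dist}(x,\mathbb Z)$. Hence $|G_k|\le C^{k^2}\delta^{-k}$. The Selberg integral representation gives $|S_k|\le C^k$.

In (17) put $h=u+1+2j\theta$, so that ${\rm Re}\,h>0$. When ${\rm Re}\,w$ is bounded below by a positive constant, $\Gamma'(w)/\Gamma(w)=\log|w|+O(1)$. Integrating from $x$ to $x+h$ gives $|\Gamma(x+h)/\Gamma(x)|\le C^kN^{{\rm Re}\,h}$. Thus (17), divided by $(\theta N)^{\kappa\Delta_k}$, has modulus at most $C^{k^2}|A_k|$.

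Finally, Stirling's formula gives, in all three cases,
$$\log|A_k|\le-({\rm Re}\,\theta)\,k^2\log k+Ck^2 .$$
The product of the prefactors is therefore at most $C_\varepsilon\varepsilon^{k^2}\delta^{-k}$. Multiplying by (25) and using $k\le\sqrt R$, we obtain
$$|T^N_{k\lambda\mu}|\le(C\varepsilon)^R\,C_\varepsilon^{\sqrt R}\,\delta^{-17\sqrt R}.$$
Since $C$ does not depend on $\varepsilon$, and $C_\varepsilon^{\sqrt R}\le C'_\varepsilon2^R$, the bound (20) follows after renaming $\varepsilon$.

## References

[1] D. Dalmazi and J.J.M. Verbaarschot, Nucl. Phys. B592 (2001) 419, hep-th/0005229.

[2] J.J.M. Verbaarschot and M.R. Zirnbauer, J. Phys. A18 (1985) 1093; M.R. Zirnbauer, cond-mat/9903338.

[3] A. Kamenev and M. Mézard, J. Phys. A32 (1999) 4373.

[4] B. de Wit and G. 't Hooft, Phys. Lett. B69 (1977) 61.

[5] P.H. Damgaard and K. Splittorff, Nucl. Phys. B572 (2000) 478. For inverse moments at general β, see A. Maltsev and N. Simm, arXiv:2604.18113.

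[6] E. Kanzieper, Phys. Rev. Lett. 89 (2002) 250201; K. Splittorff and J.J.M. Verbaarschot, Phys. Rev. Lett. 90 (2003) 041601.

[7] P. Vidal and E. Kanzieper, arXiv:1304.4068.

[8] O. Gamayun, N. Iorgov and O. Lisovyy, JHEP 10 (2012) 038; J. Phys. A46 (2013) 335203. For a proof, see P. Gavrylenko and O. Lisovyy, Commun. Math. Phys. 363 (2018) 1.

[9] J. Ramírez and B. Rider, Commun. Math. Phys. 288 (2009) 887; D. Holcomb and G. Moreno Flores, J. Stat. Phys. 149 (2012) 1136.

[10] R. Killip and M. Stoiciu, Duke Math. J. 146 (2009) 361; B. Valkó and B. Virág, Invent. Math. 177 (2009) 463; F. Nakano, J. Stat. Phys. 156 (2014) 66.

[11] Y. Qu and B. Valkó, *On the pair correlation function of the Sine$_\beta$ process*, preprint (2025).

[12] P.J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), chapters 12 and 13. For a recent review of the hard edge, see P.J. Forrester, A.A. Rahman and B.-J. Shen, arXiv:2611.10990.

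[13] Z.N.C. Ha, Phys. Rev. Lett. 73 (1994) 1574.

[14] Vl.S. Dotsenko and V.A. Fateev, Nucl. Phys. B240 (1984) 312; B251 (1985) 691.

[15] P.J. Forrester and E.M. Rains, Commun. Math. Phys. 309 (2012) 771; K. Mimachi, *The connection problem associated with a Selberg type integral and the q-Racah polynomials*, preprint (2007).

[16] N. Nekrasov, Adv. Theor. Math. Phys. 7 (2003) 831.

[17] L.F. Alday, D. Gaiotto and Y. Tachikawa, Lett. Math. Phys. 91 (2010) 167; A. Mironov, A. Morozov and Sh. Shakirov, Int. J. Mod. Phys. A25 (2010) 3173; H. Itoyama and T. Oota, Nucl. Phys. B838 (2010) 298; V. Alba, V. Fateev, A. Litvinov and G. Tarnopolsky, Lett. Math. Phys. 98 (2011) 33.

[18] Al.B. Zamolodchikov, Commun. Math. Phys. 96 (1984) 419.

[19] A. Its, O. Lisovyy and Yu. Tykhyy, Int. Math. Res. Not. (2015) 8903; P. Arnaudo, G. Bonelli and A. Tanzini, Ann. Henri Poincaré 25 (2024) 2389.

[20] P.J. Forrester and S.O. Warnaar, Bull. Amer. Math. Soc. 45 (2008) 489; K.W.J. Kadell, Adv. Math. 130 (1997) 33; J. Kaneko, SIAM J. Math. Anal. 24 (1993) 1086.

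[21] H. Nakajima and K. Yoshioka, Invent. Math. 162 (2005) 313.

[22] M.L. Mehta, *Random Matrices*, third edition (Elsevier, 2004).
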